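\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Vb}{\overline{V}}
\newcommand{\vb}{\overline{v}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Exact polyhedral hulls of export feasibility regions in optimal power flow for distribution networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When distributed generation drives voltages to their upper limit, the feasibility region of the optimal power flow (OPF) problem is nonconvex. Convex relaxations can then return infeasible points, and convex restrictions can miss the optimum. We determine the convex hull of this region in the following setting: the single-phase alternating current (AC) equations on their normal branch, nonnegative and uncapped exports at unity power factor, and a common voltage limit $\Vb\le\sqrt2$ per unit.
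If all lines have the same reactance-to-resistance ratio $\kappa$, and $\kappa^2(\Vb^2-1)\le1$, then for every topology the hull is exactly the polytope of linearized power flow with an explicitly corrected right-hand side. Every vertex is AC feasible. Hence, one linear program solves the nonconvex problem to global optimality for any linear objective.
For radial networks with arbitrary ratios up to $\kappa$, where $(1+\kappa^2)(\Vb^2-1)\le2/3$, the hull is still a polytope, spanned by one point for each antichain of the tree. It lies between two explicit multiples of the linearized polytope, so the same linear program gives a feasible dispatch with a guarantee that is independent of the network size. In this class, exact optimization is NP-hard as soon as the two ratios $0$ and $\kappa>0$ are allowed.
\end{abstract}

\section{Introduction}
The optimal power flow (OPF) problem selects the best power injections among those that an electricity network can carry. These injections form the \emph{feasibility region}, which is defined by the AC power flow equations and by operational limits. In distribution networks with much solar generation, the decisive limit is often the upper bound on the voltages. The operator then has to decide how much power each bus may export, which is known as the hosting capacity problem.

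Christianen, van Kempen, Vlasiou and Zwart \cite{CKVZ} proposed to replace the feasibility region by a polyhedron contained in it. This gives feasible solutions at the cost of linear programming. Their experiments reveal an asymmetry. On a three-node network, the method nearly attains the optimum when the load is maximized. When the load is minimized, it leaves a gap of up to $30\%$, and the second-order cone relaxation gives infeasible points. This raises the question of whether any polyhedron describes the generation side without loss.

We answer this question for the region of nonnegative exports. The polyhedron to use is the convex hull of the region. It contains infeasible points, but its vertices are feasible, and that is all that linear programming needs. If the lines have a common reactance-to-resistance ratio, the hull is
\[
\{\bg\ge\mathbf 0:\ \bR\bg\le c\,\mathbf 1\},
\]
where $\bg$ is the vector of exports, $\bR$ is the resistance bus matrix, and $c$ is the export capacity of a single line of unit resistance. Thus, all the non-linearity of the AC equations is absorbed by one scalar, which does not depend on the size or the topology of the network.

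Earlier work on this problem falls into three groups. The first uses convex relaxations. Their exactness on trees is known under assumptions such as an objective that increases with the losses, together with upper voltage bounds or injection bounds that do not bind \cite{Gan,Low}. The geometric results in \cite{ZhangTse,LTZ} concern the loss-minimizing Pareto front of the injection region. Maximizing exports rewards losses and makes the voltage bound active, so it is not covered. For radial networks with a common ratio, the set on which the equations are \emph{solvable} is convex \cite{DMS,DT}, but an upper voltage limit destroys this convexity. The hull of a single branch is studied in \cite{LiVittal}.

The second group constructs inner approximations, from fixed-point theorems \cite{Wang,Lee,CKVZ} or from bounds on the branch flow equations \cite{Nazir,LiuPaolone}. These guarantee feasibility, but not global optimality.

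The third group treats the nonconvex problem directly. AC feasibility is NP-hard on trees when voltage magnitudes are fixed \cite{Lehmann}. On trees, and more generally for bounded treewidth, $\epsilon$-feasible solutions can be found in time polynomial in the network size and $1/\epsilon$ \cite{BM,Graphical}. Closed-form results on hosting capacity cover a single line \cite{Deakin}, or injections of unrestricted sign, for which an alternating voltage profile is optimal \cite{Yuan}. We are not aware of an earlier exact description of the hull of the export region of a network.

The main contributions of this paper are the following. All of them assume nonnegative exports and a common voltage limit, as specified in Section~\ref{sec:model}. The exact statements also assume that exports are not capped.
\begin{enumerate}
\item For networks of any topology with a common ratio that satisfies \eqref{eq:standing}, we determine the hull exactly (Theorem~\ref{thm:uniform}). A linear program with $N$ variables and $2N$ constraints then gives a globally optimal dispatch, with its voltages in closed form.
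\item For radial networks with arbitrary ratios that satisfy \eqref{eq:radialcond}, we show that the hull is a polytope, identify points that span it, and enclose it between two multiples of the linearized polytope with optimal constants (Theorem~\ref{thm:radial}).
\item We show that exact optimization over the latter polytope is NP-hard, already with two ratios (Theorem~\ref{thm:hard}).
\end{enumerate}
We do not treat buses that are net consumers. In particular, the minimization experiment of \cite{CKVZ}, which allows both signs, lies outside our model.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} presents the results, Section~\ref{sec:examples} evaluates them in examples, and Section~\ref{sec:conclusion} concludes. The lemmas and the hardness result are proved in the appendix.

\section{Model description}\label{sec:model}
\subsection{Notation}
The network is a connected graph on the buses $0,1,\dots,N$, without shunt elements. Bus $0$ is the slack bus, with voltage $V_0=1$. Each line has impedance $z=r+\ii x$, with $r>0$ and \emph{ratio} $x/r\in[\kl,\kappa]$, where $\kl\ge0$. The network is \emph{uniform} if $\kl=\kappa$, and \emph{radial} if the graph is a tree. Every network in this paper is uniform or radial. We write $\varphi=\arctan\kappa$.

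Let $\mathbf Z$ be the inverse of the admittance matrix from which the slack bus has been deleted. Let $\mathbf L$ be the Laplacian with weights $1/r$, reduced in the same way, and let $\bR=\mathbf L^{-1}$. The entries of $\bR$ are nonnegative and its diagonal is positive. For a uniform network, $\mathbf Z=(1+\ii\kappa)\bR$. For a radial network, $Z_{jk}$ and $R_{jk}$ are the total impedance and resistance of the lines shared by the paths from $0$ to $j$ and to $k$. In both cases,
\begin{equation}\label{eq:Z}
Z_{jk}=R_{jk}(1+\ii\kappa_{jk}),\qquad \kappa_{jk}\in[\kl,\kappa].
\end{equation}
A star denotes complex conjugation, and inequalities between vectors hold componentwise. For $c>0$, we define the \emph{linearized polytope}
\[
\cP(c):=\{\bg\in\mathbb R^N_+:\ \bR\bg\le c\,\mathbf 1\}=c\,\cP(1).
\]

\subsection{Fixed point equation for the voltages}
Bus $k$ exports active power $g_k\ge0$ at unity power factor. A \emph{solution} for $\bg$ is a vector of nonzero voltages $V_j=|V_j|e^{\ii\theta_j}$ that satisfies \cite{Wang,CKVZ}
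\begin{equation}\label{eq:pf}
V_j=1+\sum_{k=1}^N Z_{jk}\frac{g_k}{V_k^*},\qquad j=1,\dots,N.
\end{equation}
We call a solution \emph{normal} if $|\theta_j|\le\pi/2-\varphi$ for all $j$. On a single line, the angle $\pi/2-\varphi$ is the point beyond which further export lowers the voltage.

\begin{remark}
If every bus absorbs reactive power $\tau g_k$, for a common $\tau$, then each impedance $z$ is replaced by $z(1+\ii\tau)$. Our results therefore cover any common power factor for which the modified impedances satisfy our assumptions.
\end{remark}

\subsection{OPF formulation}
Let $\Vb$ be the upper voltage limit and $\vb=\Vb^2$. Throughout, we assume
\begin{equation}\label{eq:standing}
1<\vb\le2,\qquad \kappa^2(\vb-1)\le1 .
\end{equation}
The second condition reads $\Vb\sin\varphi\le1$. It says that a single line of ratio $\kappa$ can reach the voltage limit at all. The \emph{export feasibility region} is
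\begin{multline*}
\cS:=\{\bg\in\mathbb R_+^N:\ \text{there is a normal solution}\\ \text{for $\bg$ with } |V_j|\le\Vb\text{ for all }j\},
\end{multline*}
and for given weights $\mathbf w\in\mathbb R^N$, the OPF problem is
\begin{equation}\label{eq:opf}
\max\{\mathbf w^T\bg:\ \bg\in\cS\}.
\end{equation}
Forbidding export at some buses selects a face of $\conv\cS$, so a set of candidate sites needs no separate treatment.

We shall need the classical solution for one line; see, e.g., \cite{Deakin}. For a ratio $\lambda\in[0,\kappa]$ with $\varphi_\lambda=\arctan\lambda$, define
\begin{align*}
\vartheta(\lambda)&:=\arcsin(\Vb\sin\varphi_\lambda)-\varphi_\lambda,\\
U(\lambda)&:=\Vb e^{\ii\vartheta(\lambda)},\qquad c(\lambda):=\Vb\big(\Vb-\cos\vartheta(\lambda)\big).
\end{align*}
The definition of $\vartheta$ gives $\sin\vartheta=\lambda(\Vb-\cos\vartheta)$, that is,
\begin{equation}\label{eq:single}
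U(\lambda)=1+\frac{c(\lambda)(1+\ii\lambda)}{U(\lambda)^*}.
\end{equation}
Expanding the cosine yields
\begin{equation}\label{eq:c}
c(\lambda)=\frac{\Vb(\vb-1)}{\Vb+\sqrt{1-\lambda^2(\vb-1)}} .
\end{equation}
Hence, $c(\lambda)$ and $\sin\vartheta(\lambda)=\lambda c(\lambda)/\Vb$ are strictly increasing in $\lambda$.

\section{Main results}\label{sec:main}
We first treat uniform networks, then radial networks with arbitrary ratios, and last the complexity of the radial case.

\subsection{Uniform networks}
\begin{theorem}\label{thm:uniform}
Let the network be uniform, of any topology, and assume \eqref{eq:standing}. Then
\[
\conv\cS=\cP(c(\kappa)).
\]
Every vertex $\bg$ of this polytope belongs to $\cS$, with voltages
\begin{equation}\label{eq:closed}
\bV=\mathbf 1+\frac{U(\kappa)-1}{c(\kappa)}\,\bR\bg .
\end{equation}
\end{theorem}

The proof uses three lemmas. The first two hold for uniform and for radial networks. They bound the angles, and then the exports. The third is a classical fact from the potential theory of resistor networks \cite{Doyle}.

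\begin{lemma}\label{lem:angles}
Every normal solution satisfies $\re V_j\ge1$ and $\theta_j\ge0$ for all $j$. If, in addition, $|V_j|\le\Vb$ for all $j$, then $\theta_j\le\vartheta(\kappa)$ for all $j$.
\end{lemma}

\begin{lemma}\label{lem:outer}
We have $\cS\subseteq\cP(c(\kappa)/\cos\vartheta(\kappa))$. If the network is uniform, then $\cS\subseteq\cP(c(\kappa))$.
\end{lemma}

\begin{lemma}\label{lem:vertex}
If $\bg$ is a vertex of $\cP(c)$ and $g_j>0$, then $(\bR\bg)_j=c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Write $c=c(\kappa)$ and $U=U(\kappa)$. By Lemma~\ref{lem:outer}, $\conv\cS\subseteq\cP(c)$. Since $\cP(c)$ is bounded, it remains to show that its vertices are feasible.

Let $\bg$ be a vertex and define $\bV$ by \eqref{eq:closed}. By Lemma~\ref{lem:vertex}, every exporting bus has the same complex voltage $U$. Therefore, using \eqref{eq:single},
\[
\sum_kZ_{jk}\frac{g_k}{V_k^*}=\frac{1+\ii\kappa}{U^*}(\bR\bg)_j=\frac{U-1}{c}(\bR\bg)_j=V_j-1 .
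\]
Thus, $\bV$ solves \eqref{eq:pf}. Each $V_j$ lies on the segment from $1$ to $U$, so $|V_j|\le\Vb$ and $0\le\theta_j\le\vartheta(\kappa)\le\pi/2-\varphi$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:angles}, lower voltage limits of at most $1$ hold automatically. Moreover, any angle limit between $\vartheta(\kappa)$ and $\pi/2-\varphi$ gives the same region $\cS$. If $\kappa^2(\vb-1)<1$, these two numbers differ. In that case, a continuous path of solutions that starts at zero export and respects the voltage limit stays normal.
\end{remark}

Theorem~\ref{thm:uniform} leads to Algorithm~\ref{alg:lp}, which we state in a form that also covers radial networks.

\begin{algorithm}
\caption{Solving \eqref{eq:opf} by one linear program.}\label{alg:lp}
\begin{algorithmic}[1]
\STATE Find a vertex $\mathbf y$ that maximizes $\mathbf w^T\mathbf y$ over $\cP(1)$.
\STATE Return the dispatch $\bg=c(\kl)\,\mathbf y$.
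\STATE Return the upper bound $c(\kappa)\,\mathbf w^T\mathbf y$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:lp}
Under the assumptions of Theorem~\ref{thm:uniform}, Algorithm~\ref{alg:lp} returns a global maximizer of \eqref{eq:opf}, and its set of exporting buses does not depend on $\Vb$ or $\kappa$. Moreover, $\cP(c(\kappa))$ is exactly the set of time averages of feasible dispatches, and $N+1$ dispatches suffice for each average.
\end{corollary}

The last statement follows from Carath\'eodory's theorem. The hull remains explicit when the buses also control their reactive power.

\begin{corollary}\label{cor:reactive}
In a uniform network, let bus $k$ absorb any reactive power $\tau_kg_k$ with $0\le\tau_k\le\tau$, where $\kappa\tau<1$. Put $\tilde\kappa=(\kappa+\tau)/(1-\kappa\tau)$ and define normal solutions with $\tilde\kappa$ in place of $\kappa$. If $\tilde\kappa$ satisfies \eqref{eq:standing} and $\vartheta(\tilde\kappa)\le\varphi$, then the convex hull of the feasible exports is $\cP(c(\tilde\kappa)/(1-\kappa\tau))$, and its vertices are feasible.
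\end{corollary}

This corollary is proved in the appendix, after Lemma~\ref{lem:outer}.

\subsection{Radial networks with arbitrary ratios}
With different ratios, the exporting buses no longer share one voltage, but the hull is still polyhedral. We root the tree at bus $0$. Let $k^-$ be the parent of $k$, let $z_k=r_k+\ii x_k$ be the impedance of the line between them, and let $\cT_k$ consist of $k$ and its descendants. An \emph{antichain} is a possibly empty set of non-slack buses, none of which is a descendant of another. We write $\omega=1+\kappa^2$ and assume
\begin{equation}\label{eq:radialcond}
\omega(\vb-1)\le 2/3,
\end{equation}
which implies \eqref{eq:standing}.

\begin{theorem}\label{thm:radial}
Let the network be radial and assume \eqref{eq:radialcond}.
\begin{enumerate}
\item[(i)] For each antichain $A$, there is exactly one $\bg^A\in\cS$ that vanishes outside $A$ and has $|V_a|=\Vb$ for all $a\in A$. Moreover,
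\[
\conv\cS=\conv\{\bg^A:\ A\text{ an antichain}\}.
\]
\item[(ii)] We have
\[
\cP(c(\kl))\subseteq\conv\cS\subseteq\cP(c(\kappa)),
\]
and every vertex of $\cP(c(\kl))$ belongs to $\cS$.
\item[(iii)] We have $\cP((\vb-1)/2)\subseteq\cS$.
\end{enumerate}
\end{theorem}

Uniform networks with ratio $\kl$ or $\kappa$ show that neither constant in (ii) can be improved. Part (iii) rests on the known fact that the linearized model overestimates voltages \cite{Gan}. We include it because, together with (ii), it gives a guarantee in the presence of caps.

The proof works on the larger polytope $\cP(\hat c)$, where $\hat c:=0.45/\omega$. Since $1-\kappa^2(\vb-1)=\vb-\omega(\vb-1)\ge\vb/3$, formula \eqref{eq:c} gives
\[
\omega c(\kappa)\le\frac{2/3}{1+1/\sqrt3}<0.423 .
\]
Hence, $\sin\vartheta(\kappa)\le\kappa c(\kappa)<0.212$, and Lemma~\ref{lem:outer} yields
\begin{equation}\label{eq:margin}
\cS\subseteq\cP(0.44/\omega)\subset\cP(\hat c).
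\end{equation}

\begin{lemma}\label{lem:exist}
For a normal solution, $\theta_k\ge\theta_{k^-}$ and $|V_k|\ge|V_{k^-}|$. The last inequality is strict if and only if some bus of $\cT_k$ exports. Furthermore, every $\bg\in\cP(\hat c)$ has a normal solution.
\end{lemma}

\begin{lemma}\label{lem:support}
Let $\bV$ be a normal solution for $\bg\in\cP(\hat c)$, and fix a bus $j$. There is a vector $\boldsymbol\pi$, with $R_{jk}/5\le\pi_k\le20R_{jj}$ for all $k$, such that
\begin{equation}\label{eq:support}
|V_j'|^2\le|V_j|^2+\boldsymbol\pi^T(\bg'-\bg)
\end{equation}
for every $\bg'\ge\mathbf 0$ and every solution $\bV'$ for $\bg'$. The same inequality holds if $\bV'$ is a solution in a network with equal resistances and with reactances $x_k'\ge x_k$. If $\bg=\mathbf 0$, one can take $\pi_k=2R_{jk}$.
\end{lemma}

Applying \eqref{eq:support} in both directions shows that all normal solutions for $\bg\in\cP(\hat c)$ have the same magnitudes. Thus, $v_j(\bg):=|V_j|^2$ is well defined on $\cP(\hat c)$. It has a bounded supergradient at every point, so it is concave and Lipschitz continuous. For $\bg\le\bg'$ in $\cP(\hat c)$, we also obtain
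\begin{align}
v_j(\bg')-v_j(\bg)&\ge\tfrac15\big(\bR(\bg'-\bg)\big)_j,\label{eq:mono}\\
v_j(\bg')-v_j(\bg)&\le20R_{jj}\mathbf 1^T(\bg'-\bg),\label{eq:lip}\\
v_j(\bg)&\le1+2(\bR\bg)_j.\label{eq:lin}
\end{align}
By \eqref{eq:margin}, $\cS$ is the compact set of all $\bg\in\cP(\hat c)$ with $\max_jv_j(\bg)\le\vb$.

For $\bg\in\cS$, call bus $j$ \emph{saturated} if $v_j(\bg)=\vb$. Let $A(\bg)$ be the antichain of saturated buses whose parent is not saturated. By Lemma~\ref{lem:exist}, no descendant of a bus in $A(\bg)$ exports, while every bus in $A(\bg)$ does.

\begin{lemma}\label{lem:antichain}
For each antichain $A$, exactly one $\bg\in\cS$ vanishes outside $A$ and saturates all buses of $A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
(i) We use the tangent argument of reverse convex programming \cite{HJ}. Let $\bg$ be an extreme point of $\conv\cS$. Then $\bg\in\cS$, and $A=A(\bg)$ is contained in the support $B$ of $\bg$. For $a\in A$, let $\boldsymbol\pi^a$ be the vector of Lemma~\ref{lem:support}.

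Suppose that $B\ne A$. Then some $\mathbf d\neq\mathbf 0$, supported on $B$, is orthogonal to all $\boldsymbol\pi^a$. For small $\epsilon>0$, both points $\bg\pm\epsilon\mathbf d$ lie in $\cP(\hat c)$, by \eqref{eq:margin}. They satisfy the voltage limit on $A$, by \eqref{eq:support}. The descendants of $a\in A$ still export nothing, so they have the same voltage as $a$. All other buses are unsaturated at $\bg$ and remain so by continuity. Hence, $\bg\pm\epsilon\mathbf d\in\cS$, which is a contradiction.

It follows that $B=A$, and $\bg=\bg^A$ by Lemma~\ref{lem:antichain}. The compact set $\conv\cS$ is the convex hull of its extreme points, which proves (i).

(ii) We compare the network with the two uniform networks that have the same resistances and ratios $\kl$ and $\kappa$. Lemmas~\ref{lem:exist} and \ref{lem:support} apply to all three networks, with the same $\kappa$ and $\hat c$. Taking $\bg'=\bg$ in \eqref{eq:support} shows that larger reactances give lower voltages.

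A vertex of $\cP(c(\kl))$ lies in $\cP(\hat c)$. In the network with ratio $\kl$, it has the solution \eqref{eq:closed}, with $\kl$ in place of $\kappa$. This solution is normal and respects the limit, so the vertex belongs to $\cS$. Similarly, every $\bg\in\cS$ is feasible in the network with ratio $\kappa$, and therefore lies in $\cP(c(\kappa))$ by Theorem~\ref{thm:uniform}.

(iii) We have $(\vb-1)/2<\hat c$, so the claim follows from \eqref{eq:lin}.
\end{proof}

\begin{corollary}\label{cor:radial}
Under the assumptions of Theorem~\ref{thm:radial}, the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:lp} returns a valid upper bound and a feasible dispatch that attains at least the fraction $c(\kl)/c(\kappa)$ of the optimum of \eqref{eq:opf}.
\item[(b)] Let $C$ be a closed convex set containing $\mathbf 0$, for instance a box of export caps, and let $f$ be continuous and concave with $f(\mathbf 0)\ge0$. A maximizer of $f$ over $\cP((\vb-1)/2)\cap C$ is feasible and attains at least the fraction $(\vb-1)/(2c(\kappa))$ of the maximum over $\cS\cap C$.
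\item[(c)] If the network is a path that starts at the slack bus, then $\conv\cS$ is the simplex
\[
\Big\{\bg\ge\mathbf 0:\ \sum_j\frac{R_{jj}}{c(\kappa_{jj})}\,g_j\le1\Big\}.
\]
\item[(d)] The hull is a multiple of $\cP(1)$ if and only if all lines have the same ratio.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from (ii) and (iii) by scaling an optimal point. If only bus $j$ exports, its voltage is that of a single line of impedance $Z_{jj}$. Hence, $g_j^{\{j\}}=c(\kappa_{jj})/R_{jj}$. The nonempty antichains of a path are the single buses, which gives (c). For (d), note that $\cP(c)$ meets the $j$th axis in $[0,c/R_{jj}]$. Equality with the hull thus forces all $\kappa_{jj}$, and so all line ratios, to be equal. The converse is Theorem~\ref{thm:uniform}.
\end{proof}

\subsection{Complexity for two ratios}
Unless $\mathrm P=\mathrm{NP}$, the guarantee in Corollary~\ref{cor:radial}(a) cannot be turned into exact optimality by any polynomial-time method.

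\begin{theorem}\label{thm:hard}
Fix rational numbers $\vb>1$ and $\kappa>0$ that satisfy \eqref{eq:radialcond}. Consider radial networks with rational impedances in which every line has ratio $0$ or $\kappa$. Given such a network, rational weights $\mathbf w\ge\mathbf 0$ and an accuracy $\epsilon>0$, all encoded in binary, it is NP-hard to compute the value of \eqref{eq:opf} to within $\epsilon$.
\end{theorem}

The reduction is from subset sum, so the hardness is of the weak kind. In contrast to \cite{Lehmann}, it needs no fixed voltage magnitudes and no fixed demands. By Corollary~\ref{cor:lp}, either ratio on its own gives a polynomially solvable problem.

\section{Examples}\label{sec:examples}
All numbers in this section are evaluations of \eqref{eq:c}.

\subsection{Three-node network}
Consider the line network of \cite{CKVZ}, with $r=0.01$ and $x=0.001$ on both lines, and let $\Vb=1.1$. Then $\kappa=0.1$ and $c(\kappa)\approx0.11006$, so the hull is the triangle
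\[
g_1,g_2\ge0,\qquad g_1+2g_2\le11.006 .
\]
For purely active exports, the restriction of \cite{CKVZ} around the no-load point is $g_1+2g_2\le6.694$. It is derived for the slightly stricter limit $|V_j-1|\le0.1$ and reaches about $61\%$ of the hull in every direction.

No convex restriction contains both nonzero vertices of the triangle. Indeed, on the open edge between them, equality in the proof of Lemma~\ref{lem:outer} would require $|V_1|=|V_2|=\Vb$, which Lemma~\ref{lem:exist} excludes when $g_2>0$. This also shows why caps need separate treatment: a cap can cut this edge and create an infeasible vertex.

\subsection{Guarantees for radial networks}
For $\Vb=1.05$, Theorem~\ref{thm:uniform} covers ratios up to $3.12$, and Theorem~\ref{thm:radial} covers ratios up to $2.34$. For $\Vb=1.1$, the corresponding values are $2.18$ and $1.47$. Table~\ref{tab:ratio} lists the guarantees of Corollary~\ref{cor:radial}. They hold for radial networks of every size.

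\begin{table}[h]
\centering
\caption{Guaranteed fraction of the optimum for $\Vb=1.05$, $\kl=0$.}\label{tab:ratio}
\begin{tabular}{lccc}
\hline
Largest ratio $\kappa$ & $0.5$ & $1$ & $2$\\
\hline
$c(\kappa)$ & $0.05283$ & $0.05388$ & $0.05920$\\
Linear objective, no caps & $0.993$ & $0.974$ & $0.886$\\
Concave objective, with caps & $0.970$ & $0.951$ & $0.865$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Under the conditions \eqref{eq:standing} and \eqref{eq:radialcond}, respectively, the export feasibility regions of uniform and of radial networks have polyhedral convex hulls. For uniform networks, the hull is a rescaled linearization, and one linear program solves the AC problem exactly. For radial networks with different ratios, exact optimization is NP-hard, and the same linear program is feasible and near-optimal. Exact descriptions in the presence of net consumers or export caps remain open, as do meshed networks with different ratios.

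\appendix

\subsection{Proof of Lemma~\ref{lem:angles}}
\begin{proof}
By \eqref{eq:Z} and \eqref{eq:pf}, $V_j-1$ is a nonnegative combination of unit vectors with arguments $\varphi_{jk}+\theta_k$, where $\varphi_{jk}=\arctan\kappa_{jk}\in[0,\varphi]$. For a normal solution, these arguments lie in $[-\pi/2,\pi/2]$. Hence, $\re V_j\ge1$.

Suppose that the smallest angle is $\theta_j=-t<0$. Then $\varphi_{jk}+\theta_k+t\in[0,\pi]$ for all $k$, so $\im(e^{\ii t}V_j)\ge\sin t>0$. This is impossible, because $e^{\ii t}V_j$ is real.

Now let $\theta_j$ be the largest angle. All the arguments lie in $[0,\varphi+\theta_j]$, so
\[
0\ge\im\big(e^{-\ii(\varphi+\theta_j)}(V_j-1)\big)=\sin(\varphi+\theta_j)-|V_j|\sin\varphi .
\]
If $|V_j|\le\Vb$, this gives $\sin(\varphi+\theta_j)\le\sin(\varphi+\vartheta(\kappa))$. Both arguments lie in $[0,\pi/2]$, so $\theta_j\le\vartheta(\kappa)$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:outer} and Corollary~\ref{cor:reactive}}
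\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $\bg\in\cS$ and $\vartheta=\vartheta(\kappa)$. By Lemma~\ref{lem:angles}, $\delta_k:=\vartheta-\theta_k\in[0,\vartheta]$. We multiply \eqref{eq:pf} by $e^{-\ii\vartheta}$ and take real parts:
\begin{align*}
\sum_kR_{jk}g_k\frac{\cos\delta_k+\kappa_{jk}\sin\delta_k}{|V_k|}&=\re(e^{-\ii\vartheta}V_j)-\cos\vartheta\\
&\le\Vb-\cos\vartheta=c(\kappa)/\Vb .
\end{align*}
Each fraction is at least $\cos\vartheta/\Vb$, which proves the first claim.

For the second claim, we check that $\vartheta\le\varphi$. If $\varphi\ge\pi/4$, then $\vartheta\le\pi/2-\varphi\le\varphi$. Otherwise, $\Vb\le\sqrt2\le2\cos\varphi$, so $\sin(\varphi+\vartheta)=\Vb\sin\varphi\le\sin2\varphi$, with the same conclusion. In a uniform network, the numerator equals $\cos(\varphi-\delta_k)/\cos\varphi\ge1$. Each fraction is then at least $1/\Vb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reactive}]
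In \eqref{eq:pf}, the coefficient $Z_{jk}$ becomes $R_{jk}\zeta(\tau_k)$, with $\zeta(t)=(1+\ii\kappa)(1+\ii t)$. Its argument lies in $[0,\arctan\tilde\kappa]$, so the proof of Lemma~\ref{lem:angles} applies with $\tilde\kappa$. Therefore, $\delta_k:=\vartheta(\tilde\kappa)-\theta_k\in[0,\varphi]$.

The numerator in the preceding proof becomes $\re(\zeta(\tau_k)e^{-\ii\delta_k})$. Its derivative with respect to $\tau_k$ is $-\sqrt{1+\kappa^2}\sin(\varphi-\delta_k)\le0$. It is thus at least
\[
\re(\zeta(\tau)e^{-\ii\delta_k})=(1-\kappa\tau)(\cos\delta_k+\tilde\kappa\sin\delta_k)\ge1-\kappa\tau .
\]
This proves that the feasible exports lie in the stated polytope. Its vertices are feasible with $\tau_k=\tau$ for all $k$, by Theorem~\ref{thm:uniform} applied to the impedances $r(1-\kappa\tau)(1+\ii\tilde\kappa)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vertex}}
\begin{proof}
Let $\mathbf u=\bR\bg$, with $u_0=0$, and let $B=\{k:u_k=c\}$. Suppose that $g_j>0$ for some $j\notin B$. Let $\mathbf h$ vanish on $B$ and satisfy $(\mathbf L\mathbf h)_k=1\{k=j\}$ for $k\notin B$. Put $\mathbf d=\mathbf L\mathbf h\ne\mathbf 0$.

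If $b\in B$ and $d_b\ne0$, then $b$ has a neighbor outside $B$. In that case,
\[
g_b=(\mathbf L\mathbf u)_b=\sum_{k\text{ adjacent to }b}\frac{c-u_k}{r_{bk}}>0 .
\]
Thus, $\mathbf d$ is supported on exporting buses, and $\bR\mathbf d=\mathbf h$ vanishes on $B$. It follows that $\bg\pm\epsilon\mathbf d\in\cP(c)$ for small $\epsilon$, so $\bg$ is not a vertex.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}
\begin{proof}
Let $\mathcal N_k$ be the subnetwork on $\cT_k\cup\{k^-\}$, with slack bus $k^-$. The voltages $V_l/V_{k^-}$ solve its equations for the exports $g_l/|V_{k^-}|^2$. Their angles are differences of numbers in $[0,\pi/2-\varphi]$, so this solution is normal. Lemma~\ref{lem:angles} gives $\theta_k\ge\theta_{k^-}$ and $\re(V_k/V_{k^-})\ge1$. Moreover,
\begin{equation}\label{eq:current}
V_k-V_{k^-}=z_kI_k,\qquad I_k:=\sum_{l\in\cT_k}g_l/V_l^* .
\end{equation}
All terms of $I_k$ lie in the first quadrant. Hence, $V_k\ne V_{k^-}$ exactly when some bus of $\cT_k$ exports, and then $|V_k|>|V_{k^-}|$.

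For existence, let $\Theta=\arcsin(\hat c\kappa)$. Since $\hat c\kappa=0.45\sin\varphi\cos\varphi<\cos\varphi$, we have $\varphi+\Theta<\pi/2$. Consider the compact convex set
\[
D=\{V\in\mathbb C:\ \re V\ge1,\ 0\le\arg V\le\Theta,\ |V|\le2\}.
\]
For $\bV\in D^N$, let $G_j$ be the right-hand side of \eqref{eq:pf}. The terms of the sum lie in the first quadrant, so $\re G_j\ge1$ and $\im G_j\ge0$. Also, $|G_j|\le1+\hat c\sqrt\omega\le2$. With $\delta_k=\Theta-\theta_k$,
\begin{align*}
\im(e^{-\ii\Theta}G_j)&=-\sin\Theta+\sum_kR_{jk}g_k\frac{\kappa_{jk}\cos\delta_k-\sin\delta_k}{|V_k|}\\
&\le-\sin\Theta+\hat c\kappa=0 .
\end{align*}
Thus, $G_j\in D$, and Brouwer's theorem gives a normal solution.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:support}}
\begin{proof}
We construct nonnegative multipliers for the branch flow equations \cite{BaranWu}. Their positivity plays the role of condition C1 in \cite{Gan}.

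\emph{Step 1: Branch flows.} With $I_k$ as in \eqref{eq:current}, put $P_k-\ii Q_k=V_kI_k^*$, $\ell_k=|I_k|^2$ and $v_k=|V_k|^2$. Every solution satisfies
\begin{subequations}\label{eq:bfm}
\begin{align}
P_k&=g_k+\sum_{l:\,l^-=k}(P_l-r_l\ell_l),\label{eq:bfmP}\\
Q_k&=\sum_{l:\,l^-=k}(Q_l+x_l\ell_l),\label{eq:bfmQ}\\
v_k&=v_{k^-}+2(r_kP_k-x_kQ_k)-|z_k|^2\ell_k,\label{eq:bfmv}
\end{align}
\end{subequations}
and $\ell_k=(P_k^2+Q_k^2)/v_k$. In particular, $Q_k\ge0$.

Let $F_k=\sum_{l\in\cT_k}g_l$. We write $l\preceq k$ if $k\in\cT_l$, so that $(\bR\bg)_k=\sum_{l\preceq k}r_lF_l$. For the normal solution $\bV$, we have
\begin{equation}\label{eq:flowbounds}
v_k\ge1,\qquad \kappa Q_k\le P_k\le F_k,\qquad \sum_{l\in\cT_k}r_l\ell_l\le F_k .
\end{equation}
Indeed, $P_k-\ii Q_k=\sum_{l\in\cT_k}g_lV_k/V_l$. By Lemmas~\ref{lem:angles} and \ref{lem:exist}, each $V_k/V_l$ has modulus at most $1$ and argument in $[\varphi-\pi/2,0]$. This gives the bounds on $P_k$. The losses in the last inequality equal $F_k-\sum_{l\in\cT_k}g_l\re(V_{k^-}/V_l)$, and these real parts are nonnegative.

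\emph{Step 2: A linear recursion.} Given $\mathbf m\in\mathbb R^N$, set $\pi_0=\rho_0=0$ and define, moving away from the root,
\begin{align*}
\nu_k&=r_k\pi_{k^-}+x_k\rho_{k^-}+|z_k|^2m_k,\\
\pi_k&=\pi_{k^-}+2r_km_k-2\nu_kP_k/v_k,\\
\rho_k&=\rho_{k^-}+2x_km_k+2\nu_kQ_k/v_k .
\end{align*}
Let $M_k=2\sum_{l\preceq k}r_lm_l$. We claim that $\mathbf m\ge\mathbf 0$ implies
\begin{equation}\label{eq:cone}
\begin{gathered}
0\le\nu_k\le\omega r_kM_k,\qquad \rho_k\ge0,\\
\pi_k+\kappa\rho_k\le\omega M_k,\qquad M_k/10\le\pi_k\le M_k .
\end{gathered}
\end{equation}
Assume this for the ancestors of $k$. Then $\nu_k\ge0$ and $\rho_k\ge0$, and
\[
\nu_k\le r_k(\pi_{k^-}+\kappa\rho_{k^-})+\omega r_k^2m_k\le\omega r_kM_k .
\]
Since $P_k\ge\kappa Q_k$, the quantity $\pi+\kappa\rho$ increases by at most $2\omega r_km_k$ from $k^-$ to $k$. Last, by \eqref{eq:flowbounds},
\[
0\le M_k-\pi_k=2\sum_{l\preceq k}\frac{\nu_lP_l}{v_l}\le2\omega M_k(\bR\bg)_k\le0.9M_k .
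\]
This proves \eqref{eq:cone}.

\emph{Step 3: Choice of $\mathbf m$.} Define a linear map $\mathbf H$ by $(\mathbf H\mathbf m)_k=\sum_{l\in\cT_k}\nu_l\ell_l/v_l$, and a norm by $\|\mathbf m\|=\max_k2\sum_{l\preceq k}r_l|m_l|$. For $\mathbf m\ge\mathbf 0$, \eqref{eq:flowbounds} and \eqref{eq:cone} give
\[
0\le(\mathbf H\mathbf m)_k\le\omega\|\mathbf m\|F_k,
\]
and hence $\|\mathbf H\mathbf m\|\le2\omega\hat c\|\mathbf m\|=0.9\|\mathbf m\|$.

Let $m^0_k=1\{j\in\cT_k\}$ and $\mathbf m=\sum_{n\ge0}\mathbf H^n\mathbf m^0$. The series converges, $\mathbf m\ge\mathbf m^0$, and $\|\mathbf m\|\le10\|\mathbf m^0\|=20R_{jj}$. Thus, $2R_{jk}\le M_k\le20R_{jj}$, and \eqref{eq:cone} gives the stated bounds on $\pi_k$. If $\bg=\mathbf 0$, then $\mathbf H=\mathbf 0$ and $\pi_k=2R_{jk}$. The equation $\mathbf m=\mathbf m^0+\mathbf H\mathbf m$ implies
\begin{equation}\label{eq:m}
m_k-\sum_{l:\,l^-=k}m_l=1\{k=j\}+\nu_k\ell_k/v_k .
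\end{equation}

\emph{Step 4: The inequality.} Let $\delta P=P'-P$, and similarly for the other quantities. These differences satisfy \eqref{eq:bfm} with the unprimed impedances, except that $d_k$ is added to the right-hand side of \eqref{eq:bfmQ} and $e_k$ is subtracted from that of \eqref{eq:bfmv}. Here,
\begin{align*}
d_k&=\sum_{l:\,l^-=k}(x_l'-x_l)\ell_l'\ge0,\\
e_k&=2(x_k'-x_k)Q_k'+(|z_k'|^2-|z_k|^2)\ell_k'\ge0 .
\end{align*}
Multiplying the three equations by $\pi_k$, $\rho_k$ and $m_k$, and summing over $k$, we obtain
\begin{align*}
\boldsymbol\pi^T\delta\bg&=\sum_k\big[(\pi_k-\pi_{k^-})\delta P_k+\pi_{k^-}r_k\delta\ell_k\big],\\
\boldsymbol\rho^T\mathbf d&=\sum_k\big[(\rho_k-\rho_{k^-})\delta Q_k-\rho_{k^-}x_k\delta\ell_k\big],
\end{align*}
and, by \eqref{eq:m},
\begin{multline*}
\delta v_j+\sum_k\frac{\nu_k\ell_k}{v_k}\delta v_k+\mathbf m^T\mathbf e\\
=\sum_km_k\big[2r_k\delta P_k-2x_k\delta Q_k-|z_k|^2\delta\ell_k\big].
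\end{multline*}
We subtract the second and third identities from the first and insert the recursion of Step 2. This yields
\[
\delta v_j=\boldsymbol\pi^T\delta\bg-\boldsymbol\rho^T\mathbf d-\mathbf m^T\mathbf e-\sum_k\nu_k\varepsilon_k,
\]
where
\[
\varepsilon_k=\delta\ell_k-\frac{2P_k\delta P_k+2Q_k\delta Q_k-\ell_k\delta v_k}{v_k}.
\]
The function $(P^2+Q^2)/v$ is convex for $v>0$, so $\varepsilon_k\ge0$. Since $\boldsymbol\rho$, $\mathbf m$ and $\boldsymbol\nu$ are nonnegative, \eqref{eq:support} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:antichain}}
\begin{proof}
The empty antichain gives $\bg=\mathbf 0$, so let $A\neq\emptyset$.

\emph{Existence.} Let $\mathbf d$ range over the unit simplex in the coordinates $A$. By \eqref{eq:mono} and \eqref{eq:lin}, the continuous function $t\mapsto\max_jv_j(t\mathbf d)$ is strictly increasing. By \eqref{eq:margin}, it exceeds $\vb$ before $t\mathbf d$ leaves $\cP(\hat c)$. It therefore equals $\vb$ at a unique $t(\mathbf d)$, which depends continuously on $\mathbf d$.

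For $a\in A$, the set $C_a=\{\mathbf d:v_a(t(\mathbf d)\mathbf d)=\vb\}$ is closed. The antichain $A(t(\mathbf d)\mathbf d)$ is nonempty and lies in the support of $\mathbf d$. Hence, for each $B\subseteq A$, the face of the simplex spanned by $B$ is covered by the sets $C_a$ with $a\in B$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, closed sets with this property have a common point. This point gives the required $\bg$.

\emph{Uniqueness.} Let $f_k$ be the squared voltage at $k$ in the subnetwork $\mathcal N_k$, as a function of its exports. For $\bg\in\cS$, we have $v_k=u\,f_k(\bg/u)$, where $u=v_{k^-}\ge1$ and $\bg$ is restricted to $\cT_k$. Here, $\bg/u$ lies in the polytope $\cP(\hat c)$ of $\mathcal N_k$. By \eqref{eq:mono}, $u\,f_k(\bg/u)$ is strictly increasing in each export in $\cT_k$. It is nondecreasing in $u$, because $f_k$ is concave and $f_k(\mathbf 0)>0$.

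Let $\bg$ and $\bg'$ both have the stated properties. We show by induction from the leaves, for both orders of the pair, that
\[
v_{k^-}\le v'_{k^-}\quad\Longrightarrow\quad\bg\ge\bg'\text{ on }\cT_k .
\]
If $\cT_k\cap A=\emptyset$, both vectors vanish on $\cT_k$. If $k\in A$, then $k$ is the only bus of $\cT_k$ that can export. The inequality $g_k<g_k'$ would give $v_k<v_k'$, although both equal $\vb$.

In the remaining case, $g_k=g_k'=0$. If $v_k\le v_k'$, the induction hypothesis for the children of $k$ gives the claim. If $v_k>v_k'$, it gives $\bg\le\bg'$ on $\cT_k$. Together with $v_{k^-}\le v'_{k^-}$, this implies $v_k\le v_k'$, a contradiction.

Since $v_0=v_0'$, we conclude that $\bg=\bg'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Let $T$ be a constant, to be chosen in Step 2, and let $a_1,\dots,a_n$ be positive rationals with sum $T$. We connect the slack bus to a hub $h$ by a line of impedance $1$, and the hub to buses $b_k$ by lines of impedance $(1+\ii\kappa)/a_k$. We call this network the \emph{star}, and denote its feasibility region by $\cS_0$. The full network has, in addition, a bus $f_k$ attached to each $b_k$ by a line of impedance $K/a_k$. The weights are $0$ at $h$, $1$ at $b_k$, and $K/T$ at $f_k$.

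\emph{Step 1: Reduction to the star.} For exports $\bg$ of the star, define
\[
\Phi(\bg)=\sum_kg_{b_k}+\frac1T\sum_ka_k\Vb\big(\Vb-|V_{b_k}|\big).
\]
We show that the optimum of the full network is within $\Lambda/K$ of $\max_{\cS_0}\Phi$ for all $K\ge\Lambda$. Here, $\Lambda$ denotes numbers that are independent of $K$ and at most exponential in the bit size of $a_1,\dots,a_n$.

The line to $f_k$ is resistive. In a normal solution, its endpoints therefore have equal angles, and
\[
g_{f_k}=\frac{a_k}{K}|V_{f_k}|\big(|V_{f_k}|-|V_{b_k}|\big).
\]
The line delivers the active power $g_{f_k}|V_{b_k}|/|V_{f_k}|\le\vb a_k/K$ to $b_k$, and no reactive power. Adding this power to the export of $b_k$ maps each feasible point of the full network to some $\bg\in\cS_0$, and its objective value is at most $\Phi(\bg)$. Conversely, if $\bg\in\cS_0$ and $g_{b_k}\ge\vb a_k/K$ for all $k$, we can set $|V_{f_k}|=\Vb$. This gives a feasible point with value at least $\Phi(\bg)-\vb T/K$.

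Now let $\bg\in\cS_0$ be arbitrary and $0<\eta\le1$. By \eqref{eq:mono} and \eqref{eq:lin},
\[
v_j((1-\eta)\bg)\le\vb-\eta(\vb-1)/10 .
\]
By \eqref{eq:margin} and \eqref{eq:lip}, for a suitable $\eta=\Lambda/K$ we can add $\vb a_k/K$ to each export $(1-\eta)g_{b_k}$ and remain in $\cS_0$. By \eqref{eq:lip}, this changes $\Phi$ by at most $\Lambda/K$, which proves the claim.

\emph{Step 2: Reduction to one variable.} Each $|V_{b_k}|$ is concave in $\bg$, so $\Phi$ is convex. By Theorem~\ref{thm:radial}(i), its maximum is attained at some $\bg^A$. The antichain $\{h\}$ gives $\Phi=0$ and can be ignored.

For $A\subseteq\{b_1,\dots,b_n\}$, let $t=\sum_{b_k\in A}a_k$, and put
\[
\lambda=\frac{\kappa}{1+t},\quad G(t)=\frac{t\,c(\lambda)}{1+t},\quad V_h(t)=1+\frac{G(t)}{U(\lambda)^*}.
\]
Let each $b_k\in A$ export $a_kG(t)/t$. By \eqref{eq:single}, we obtain a normal solution in which the buses of $A$ have voltage $U(\lambda)$ and all other non-slack buses have voltage $V_h(t)$. By Lemma~\ref{lem:exist}, it respects the limit, so these exports form $\bg^A$. Hence,
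\[
\Phi(\bg^A)=W(t):=G(t)+(1-t/T)\,\Vb\big(\Vb-|V_h(t)|\big).
\]

We have $W(0)=c(0)$, and $W(T)\to c(0)$ as $T\to\infty$. Since $U(\kappa/2)$ is not real, the triangle inequality $|V_h(1)|<1+G(1)/\Vb$ is strict. Therefore,
\[
\lim_{T\to\infty}W(1)=G(1)+\Vb\big(\Vb-|V_h(1)|\big)>c(0).
\]
We fix an integer $T>1$ for which $W(1)>\max\{W(0),W(T)\}$.

The function $W$ is algebraic, analytic on $[0,T]$, and not constant. Its set $E$ of maximizers is thus a finite set of algebraic numbers in $(0,T)$. With $W^\star=\max W$, there are constants $C$ and $q$ such that
\begin{equation}\label{eq:growth}
W(t)\le W^\star-\operatorname{dist}(t,E)^q/C,\qquad t\in[0,T].
\end{equation}

\emph{Step 3: Subset sum.} Take positive integers $\alpha_1,\dots,\alpha_{n-2}$ with sum $\alpha$, and a target $0<\beta<\alpha$. Fix $t^\star\in E$. Let $\gamma_0>0$ be a rational constant smaller than a quarter of the least distance between distinct points of $\{0,T\}\cup E\cup(T-E)$. With $\gamma=\gamma_0/\alpha$, set $a_k=\gamma\alpha_k$ for $k\le n-2$, and
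\[
a_{n-1}=t^\star-\gamma\beta,\qquad a_n=T-t^\star-\gamma(\alpha-\beta).
\]
These numbers are positive and sum to $T$. Their subset sums are
\begin{gather*}
\gamma\sigma,\qquad T-\gamma(\alpha-\sigma),\\
t^\star+\gamma(\sigma-\beta),\qquad T-t^\star+\gamma(\sigma-\alpha+\beta),
\end{gather*}
where $\sigma$ ranges over the subset sums of the $\alpha_k$.

If $\sigma=\beta$ occurs, then $\max_{\cS_0}\Phi=W^\star$. Otherwise, $\sigma=\alpha-\beta$ does not occur either. Every subset sum of the $a_k$ then has distance at least $\gamma$ from $E$, and \eqref{eq:growth} gives $\max_{\cS_0}\Phi\le W^\star-\gamma^q/C$.

The algebraic constants $t^\star$ and $W^\star$ can be approximated to any number of bits in polynomial time, and $W$ is Lipschitz continuous. We may therefore replace $t^\star$ in $a_{n-1}$ and $a_n$ by a rational number, and choose $K$, both with polynomially many bits, such that the total error is below $\gamma^q/(4C)$. Computing the optimum of the full network to within $\gamma^q/(8C)$ then decides the subset sum instance.
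\end{proof}

\end{document}
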